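\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Nm}{\mathcal{N}_m}
\newcommand{\wf}{\widehat f}
\newcommand{\net}{\widehat f_{\rm net}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Deep ReLU networks versus the MARS algorithm:\\ a risk comparison for every regression function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep ReLU networks can reproduce every function that MARS (multivariate adaptive regression splines) builds from $M$ terms, at a statistical cost of about $M/n$. This compares the two estimators only if MARS pays the same cost, which Eckle and Schmidt-Hieber left open. We prove that it does, up to a factor $n^{o(1)}$. For every design and every regression function, the in-sample risk of the greedy MARS algorithm contains the term $M/n$ for all $M$ outside one short window. For additive MARS and designs with a density bounded above and below, there is no window and the knots may be selected by any rule. For such designs it follows that, at every bounded regression function, one penalized network estimator is as accurate, up to $n^{o(1)}$, as the worse of two MARS fits whose sizes differ by one percent. Conversely, MARS suffers from the curse of dimensionality on a single ReLU unit. The main tool is a lower bound for forward selection that needs no assumption on the dictionary.
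\end{abstract}

\section{Introduction}

MARS \cite{Fri} and deep ReLU networks are assembled from the same hinge function, and both adapt the position of their kinks to the data. Is there a regression function that MARS estimates much better than a deep network does?

Eckle and Schmidt-Hieber \cite{ESH} approached this question through the two function spaces. They showed that a network with $O(M\log n)$ parameters reproduces any MARS function with $M\le n$ terms and bounded coefficients up to error $1/n$. The risk of the least-squares network is then at most a constant multiple of
\begin{align}
\inf_{f\text{ MARS function with }M\text{ terms}}\|f-f_0\|_P^2+\frac{M\log^3n}{n}. \label{esh}
\end{align}
But \eqref{esh} is not the risk of MARS. To compare the methods, one has to know that the MARS estimator itself has a variance term of order $M/n$. This is suggested, and left unproved, after Theorem 5.1 in \cite{ESH}.

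For a basis fixed in advance, such as a truncated Faber-Schauder system, the variance is the mean of a chi-square variable. MARS, however, uses the noisy data to choose among $e^{O(M\log n)}$ models. A given model absorbs only a fraction $\delta$ of the expected noise with probability about $\delta^{M/2}$, so a union bound loses a power of $n$. The selected functions can be arbitrarily close to linearly dependent. Moreover, a greedy search really can steer towards a model that absorbs almost no noise, see Lemma \ref{example}.

We show that such luck cannot last. Whatever the design and the regression function, a MARS fit with $M$ terms whose error is much smaller than $M/n$ starts to absorb noise in the very next step. The variance term is therefore present for all $M$ outside one short window (Theorem \ref{marsvar}). For additive fits we prove it without exception and for every way of choosing the knots (Theorem \ref{addvar}).

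These bounds turn \eqref{esh} into a comparison of the estimators (Theorem \ref{compare}). For instance, let $\wf_k$ be the MARS fit after $k$ steps, with knots on a grid, and let $\net$ be a penalized least-squares network. Then the prediction risks satisfy
\begin{align*}
R(\net,f_0)\le n^{o(1)}\big(R(\wf_\tau,f_0)+R(\wf_{\lceil1.01\tau\rceil},f_0)\big)
\end{align*}
for every bounded $f_0$ and every stopping rule $\tau$, even one that knows $f_0$. For additive MARS the second term can be dropped. The reverse inequality fails badly. For a single ReLU unit in dimension $d$, the network has loss $O(\log^3n/n)$, while the two MARS losses add up to at least $n^{-3/(d+2)-o(1)}$ (Theorem \ref{neuron}).

Closest to our work are \cite{ESH} and \cite{KKL}. The latter proves a bound of type \eqref{esh} for smooth activation functions. Neither bounds the risk of MARS from below. The article \cite{KFG} derives rates for a lasso variant and notes the lack of such theory for the usual algorithm. Known statistical separations in favor of deep networks concern the worst case over a class, against linear or wavelet series estimators \cite{SH,Suz}. Upper risk bounds for greedy algorithms are given in \cite{BCDD}. Lower bounds that hold for every design are available for convex penalties \cite{Bel}, where they follow from the optimality conditions. The degrees of freedom of model search are studied in \cite{Tib} and, for MARS, by simulation in \cite{WZF}.

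Sections \ref{sec.mars} and \ref{sec.net} describe the two estimators. The variance bounds are stated in Section \ref{sec.var} and the risk comparison in Section \ref{sec.risk}. The longer proofs are collected in Section \ref{sec.proofs}.

{\it Notation:} We identify a function with the vector of its values at the $n$ design points whenever we use the Euclidean norm $|\cdot|$, the inner product $\ip\cdot\cdot$, the distance $\dist$ or the orthogonal projection $\Pi_V$ in $\R^n$. We set $\|f\|_n^2=|f|^2/n$, and $\|\cdot\|_P$ is the $L^2$-norm of the design distribution. The cardinality of $S$ is $\#S$. For $p\ge16$,
\[
\Lambda_p:=\exp\big(\sqrt{\log p\,\log\log p}\,\big),
\]
so that $\Lambda_p^C=p^{o(1)}$ for fixed $C$. Throughout, $n\ge16$, and the constants $c,C>0$ may change from line to line.

\section{The MARS algorithm}\label{sec.mars}

We observe
\begin{align*}
Y_i=f_0(\bX_i)+\eps_i,\quad i=1,\ldots,n,
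\end{align*}
where $\bX_i\in[0,1]^d$ and $\eps=(\eps_1,\ldots,\eps_n)$ is standard normal and independent of the design. Some of our results hold for arbitrary design points. The others use the following assumption.

\medskip\noindent{\bf (A)} The dimension $d$ is fixed, $\|f_0\|_\infty\le F$, and the $\bX_i$ are i.i.d.\ with a density between $b_0$ and $1/b_0$ on $[0,1]^d$, for some $b_0>0$.

\medskip\noindent Under (A), constants and the meaning of ``large $n$'' depend on $d,F,b_0$ but never on $f_0$.

Fix a maximal interaction order $q\le d$ and knot sets $K_1,\ldots,K_d\subset[0,1]$. Each $K_j$ has at most $n$ elements and may depend on the design. A {\it basis function of order} $i\le q$ is a product of $i$ factors $(x_j-t)_+$ or $(t-x_j)_+$, with $t\in K_j$ and distinct variables $x_j$. For a set $S$ of basis functions, $\wf_S$ denotes any least-squares fit from $\spn S$.

The forward pass starts from $S_0=\{1\}$. Given $S_k$, it considers all $g\in S_k$ of order less than $q$, all variables $x_j$ that do not occur in $g$, and all $t\in K_j$. The functions
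\begin{align*}
g\cdot(x_j-t)_+,\qquad g\cdot(t-x_j)_+
\end{align*}
are called {\it children} of $g$. The pair that reduces the residual sum of squares the most is added to form $S_{k+1}$, with ties broken arbitrarily. We call this reduction the {\it gain} of the step and write $\wf_k=\wf_{S_k}$. The pass ends at the first index $k_{\max}$ at which no positive gain is possible. For $k>k_{\max}$ we put $S_k=S_{k_{\max}}$ and $\wf_k=\wf_{k_{\max}}$.

Two choices of knots are of interest:

\medskip\noindent{\bf (K1)} $K_j=\{X_{1j},\ldots,X_{nj}\}$;

\noindent{\bf (K2)} $K_j=\{0,1/N,\ldots,1\}$ for an integer $N$ with $N^q\le n/\log^2n$.

\medskip\noindent With (K1) and $q=d$, this is Algorithm 1 in \cite{ESH}. Under (K1), if the $X_{i1}$ are distinct, the constant and its children span $\R^n$. The pass then ends only when it interpolates the data, and $k_{\max}\ge(n-1)/2$. The case $q=1$ is {\it additive} MARS.

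\section{Deep ReLU networks}\label{sec.net}

For $m=1,\ldots,n$, consider the ReLU networks with $\lceil C_0\log n\rceil$ hidden layers of width $C_0m$ and at most $C_0m\log n$ non-zero parameters, all in $[-1,1]$. Let $\Nm$ be the class of their outputs clipped to $[-F,F]$. Here $C_0$ is a large integer depending on $d$. Since the inputs are non-negative, smaller networks can be padded to this architecture.

\begin{lem}[Lemmas 4.1 and 7.2 in \cite{ESH}, see also \cite{SH}]\label{netfacts}
\begin{itemize}
\item[(i)] Let $f$ be a linear combination of the constant and $m$ basis functions, with arbitrary knots in $[0,1]$ and coefficients bounded by $n^{7d}$. After clipping to $[-F,F]$, $f$ is within sup-norm distance $1/n$ of an element of $\Nm$.
\item[(ii)] The class $\Nm$ is covered by $\exp(Cm\log^3n)$ sup-norm balls of radius $1/n$.
\end{itemize}
\end{lem}

The classes in \cite{ESH} carry an additional sup-norm constraint, which plays no role in the proofs of these two statements.

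Let $(\widehat m,\net)$, with $\net\in\mathcal N_{\widehat m}$, be the output of any procedure that attempts to minimize
\begin{align}
\|Y-f\|_n^2+\kappa\,\frac{m\log^3n}{n},\qquad 1\le m\le n,\quad f\in\Nm, \label{crit}
\end{align}
where $\kappa$ is a large constant depending on $d$ and $F$. Similarly to \cite{ESH}, we let $\Delta_n\ge0$ be the amount by which its value exceeds the infimum of \eqref{crit}. The {\it loss} and the {\it prediction risk} are
\begin{align*}
\Ls(f):=\|f-f_0\|_n^2+\|f-f_0\|_P^2,\qquad R(\wf,f_0):=\E\|\wf-f_0\|_P^2.
\end{align*}
Thus $\Ls$ measures the error both at the observed inputs and at a new input. The next lemma is standard.

\begin{lem}\label{oracle}
Under (A) and for large $n$, with probability at least $1-n^{-2}$,
\begin{align*}
\Ls(\net)\le C\inf_{m\le n,\,f\in\Nm}\Big(\|f-f_0\|_n^2+\frac{m\log^3n}{n}\Big)+C\Delta_n.
\end{align*}
\end{lem}

\begin{proof}
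Put $v_m=m\log^3n/n$. Apply the Gaussian tail bound and Bernstein's inequality to the centers of the coverings in Lemma \ref{netfacts}, which we may take to be bounded by $F$. On the event $\sum_i|\eps_i|\le2n$, passing from a center to a point in its ball costs $O(1/n)$. Hence, with probability at least $1-n^{-2}$, for all $m$ and all $f\in\Nm$,
\begin{align*}
\frac2n|\ip{\eps}{f-f_0}|\le\frac12\|f-f_0\|_n^2+C_1v_m,\qquad \|f-f_0\|_P^2\le2\|f-f_0\|_n^2+C_1v_m.
\end{align*}
If $\kappa\ge2C_1$, the first inequality and the definition of $\Delta_n$ give
\[
\tfrac12\|\net-f_0\|_n^2+C_1v_{\widehat m}\le\tfrac32\|f-f_0\|_n^2+(\kappa+C_1)v_m+\Delta_n.
\]
Now apply the second inequality to $\net$.
\end{proof}

\section{The variance of MARS}\label{sec.var}

\subsection{Arbitrary designs and interactions}

In this subsection the design is fixed and all constants are universal. Suppose that $V$ is the current model and $r\perp V$ the residual. Adding a vector $c\notin V$ reduces the residual sum of squares by $\ip rc^2/\dist(c,V)^2$. Moreover, $|r-\eps|^2$ is the squared error of the current fit. The following result therefore says that a large model with a small error always admits a step with appreciable gain.

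\begin{thm}\label{gain}
Let $D\subset\R^n$ have at most $p$ elements, $p\ge16$, and put $\Lambda=\Lambda_p^C$. For any integer $M\ge\Lambda$, the following holds with probability at least $1-e^{-M/\Lambda}$. For every subspace $V$ containing $M$ linearly independent elements of $D$, and every $r\in\R^n$ with $|r-\eps|^2\le M/\Lambda$, there is $c\in D$ such that
\begin{align*}
\ip rc^2>\frac{\dist(c,V)^2}{\Lambda}.
\end{align*}
\end{thm}

No eigenvalue or coherence condition is imposed on $D$. In MARS, only children of previously selected functions are available. This restriction costs a factor $q$ in the exponent.

\begin{thm}\label{marsvar}
Consider any design, any $d$ and $q$, and any knot sets. Put $p=(2dn+1)^q$ and $\ell_k=n\|\wf_k-f_0\|_n^2$. With probability at least $1-p^{-8}$, simultaneously for all $f_0$,
\begin{itemize}
\item[(i)] $k'-k\le\Lambda_p^{Cq}\,(1+\ell_k+\ell_{k'})$ for all $0\le k<k'\le k_{\max}$;
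\item[(ii)] $k_{\max}\le\Lambda_p^{Cq}\,(1+\ell_{k_{\max}})$.
\end{itemize}
\end{thm}

For fixed $q$, the factor $\Lambda_p^{Cq}$ is $n^{o(1)}$ even if $d$ grows polynomially in $n$. The proof also covers higher order MARS with at most $q$ factors. With $q=1$, it covers ordinary forward stepwise regression on any matrix with $p\ge16$ columns.

\begin{cor}\label{window}
Assume (K1) and that the $X_{i1}$ are distinct. For every $f_0$ there is an integer $k_0$ such that
\begin{align*}
\E\|\wf_k-f_0\|_n^2\ge\Lambda_p^{-Cq}\,\frac{|k-k_0|}{n}\qquad\text{for all }k\le\frac{n-1}2.
\end{align*}
\end{cor}

\begin{proof}
Let $k^*$ be the smallest minimizer of $\ell_k$ and let $k_0$ be a median of $k^*$. With probability at least $1/4$, the event in Theorem \ref{marsvar} occurs and $|k-k^*|\ge|k-k_0|$. In that case $1+2\ell_k\ge\Lambda_p^{-Cq}|k-k_0|$. Since the model contains the constant, we also have $\E\ell_k\ge\E(\sum_i\eps_i)^2/n=1$.
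\end{proof}

For fixed $q$ and $d$, the in-sample risk is thus at least $k/n^{1+o(1)}$ for all $k\notin(0.99k_0,1.01k_0)$. This order is sharp, since a union bound gives $|\Pi_{\spn S_k}\eps|^2\le C(k+1)\log p$ with high probability. The exceptional window cannot be removed by an argument that applies to all dictionaries.

\begin{lem}\label{example}
Let $M\ge2$ and $n=2M+1$. There are $\theta\in\R^n$ and a dictionary of at most $n^4$ vectors such that forward stepwise regression on $Y=\theta+\eps$ selects $M$ linearly independent vectors in its first $M$ steps, and the resulting fit satisfies $\E|\widehat\theta_M-\theta|^2\le10$.
\end{lem}

\subsection{Additive fits}

For basis functions of order one, neither the window nor the greedy rule is needed.

\begin{thm}\label{addvar}
Assume (A) and either (K1) or (K2). For large $n$, with probability at least $1-n^{-2}$, every set $S$ of basis functions satisfies
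\begin{align*}
\#\{h\in S: h\text{ has order one}\}\le\Lambda_n^C\big(1+n\|\wf_S-f_0\|_n^2\big).
\end{align*}
\end{thm}

The bound is uniform in $S$. It applies after backward deletion, after cross-validation, and even if the knots are chosen with knowledge of $f_0$ and $\eps$.

\section{Risk comparison}\label{sec.risk}

\subsection{Networks compete with MARS at every regression function}

\begin{thm}\label{compare}
Assume (A) and either (K1) or (K2). For large $n$, the following holds with probability at least $1-Cn^{-2}$.
\begin{itemize}
\item[(i)] For all $k\ge0$ and all $\eta\in(0,1]$,
\begin{align*}
\Ls(\net)\le\frac{\Lambda_n^C}{\eta}\Big(\Ls(\wf_k)+\Ls(\wf_{\lceil(1+\eta)k\rceil})+\frac1n\Big)+C\Delta_n.
\end{align*}
\item[(ii)] For every set $S$ consisting of the constant and of basis functions of order one,
\begin{align*}
\Ls(\net)\le\Lambda_n^C\Big(\Ls(\wf_S)+\frac1n\Big)+C\Delta_n.
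\end{align*}
\end{itemize}
\end{thm}

The estimator $\net$ does not use the output of MARS. No smoothness of $f_0$ and no bound on the MARS coefficients is assumed. With knots on a grid, the comparison can be stated entirely in terms of the prediction risk used in \cite{ESH}.

\begin{cor}\label{pred}
Assume (A) and (K2), and let $n$ be large. For every random index $\tau$ and every $\eta\in(0,1]$,
\begin{align*}
R(\net,f_0)\le\frac{\Lambda_n^C}{\eta}\Big(R(\wf_\tau,f_0)+R(\wf_{\lceil(1+\eta)\tau\rceil},f_0)\Big)+C\,\E\Delta_n.
\end{align*}
For every random set $S$ as in Theorem \ref{compare} (ii),
\begin{align*}
R(\net,f_0)\le\Lambda_n^C\,R(\wf_S,f_0)+C\,\E\Delta_n.
\end{align*}
\end{cor}

Convergence rates are usually stated for a tuning parameter that is specified up to constants. By the corollary, if MARS attains a rate $r_n$ at some $f_0$ whenever $k\asymp k_n$, then the minimizer of \eqref{crit} attains $n^{o(1)}r_n$ at the same $f_0$.

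Three things are not proved here. For MARS with interactions, we do not treat backward deletion, and we do not know whether the second fit in (i) can be omitted. Under (K1), the in-sample part of $\Ls$ is needed in our proof. Finally, as in \cite{ESH}, we do not bound $\Delta_n$ for gradient methods.

\subsection{The converse fails}

For $d=2$, the function below is the example in Lemma 4.6 of \cite{ESH}, which bounds its approximation error. We can now bound the error of the estimator.

\begin{thm}\label{neuron}
Let $d\ge2$ and $f_0(\mathbf x)=(x_1+\ldots+x_d-d/2)_+$. Assume (A) and either (K1) or (K2). For large $n$, with probability at least $1-Cn^{-2}$, we have $\Ls(\net)\le C(\log^3n/n+\Delta_n)$, while for all $k$,
\begin{align*}
\Ls(\wf_k)+\Ls(\wf_{2k})\ge\Lambda_n^{-C}n^{-3/(d+2)}\qquad\text{and}\qquad\Ls(\wf_k)\ge\Lambda_n^{-C}n^{-3/4}.
\end{align*}
\end{thm}

\section{Proofs}\label{sec.proofs}

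We repeatedly use the bound
\begin{align}
\Pb(\chi^2_m\le xm)\le(ex)^{m/2},\qquad x>0. \label{chi}
\end{align}

\subsection{Proof of Theorem \ref{gain}}

If the conclusion fails, we find a subspace on which $\eps$ is very small and which can be described with $o(\log p)$ bits per dimension. This is cheap enough for \eqref{chi} to apply. The first lemma replaces eigenvalue conditions.

\begin{lem}\label{loo}
Let $c_1,\ldots,c_m$ be linearly independent and $d_i=\dist(c_i,\spn\{c_l:l\ne i\})$.
\begin{itemize}
\item[(i)] For any subspace $E$, at most $2\dim E$ indices satisfy $\dist(c_i,E)\le d_i/2$.
\item[(ii)] There is a subspace $W=W(c_1,\ldots,c_m)$ of dimension at least $m/2$ such that $|\Pi_Wr|^2\le2\sum_i\ip r{c_i}^2/d_i^2$ for all $r$.
\end{itemize}
\end{lem}

\begin{proof}
Let $u_1,\ldots,u_m$ be the unit vectors in $\spn\{c_1,\ldots,c_m\}$ with $\ip{u_i}{c_i}=d_i$ and $\ip{u_i}{c_l}=0$ for $l\neq i$.

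(i) Let $I$ be the set of these indices and $G=(\ip{u_i}{c_l-\Pi_Ec_l}/d_l)_{i,l\in I}$. The matrix $G$ is a product of two matrices with Frobenius norms at most $\sqrt{\#I}$ and $\sqrt{\#I}/2$. Its nuclear norm is therefore at most $\#I/2$. It also differs from the identity by a matrix of rank at most $\dim E$, so at least $\#I-\dim E$ of its singular values are at least one. Hence $\#I-\dim E\le\#I/2$.

(ii) Let $U$ be the matrix with columns $u_i$. The projection of $r$ on the range of $U$ is $Uz$, where $z_i=\ip r{c_i}/d_i$. The $m$ squared singular values of $U$ add up to $m$, so at least $m/2$ of them are at most two. Let $W$ be spanned by the corresponding left singular vectors.
\end{proof}

The median argument in the next proof is borrowed from the rounding of stable lotteries by Jiang, Munagala and Wang \cite{JMW}.

\begin{lem}\label{stable}
Let $S$ consist of $M$ linearly independent vectors and let $1\le j\le M/24$ be an integer. There is a sequence $A\in S^{24j}$ such that, for every subspace $E$ with $\dim E\le j$, at least $M/4$ elements $c\in S$ satisfy
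\begin{align}
\dist(c,E)>\tfrac12\dist(c,\spn A). \label{beats}
\end{align}
\end{lem}

\begin{proof}
Draw $c_0,c_1,\ldots,c_{24j}$ independently and uniformly from $S$, and put $A=(c_1,\ldots,c_{24j})$. For $c\in S$, let $\tau(c)$ be a median of $\dist(c,\spn A)$.

Fix $E$, and call the index $i$ bad if $\dist(c_i,E)\le\frac12\dist(c_i,\spn\{c_l:l\ne i\})$. If $c_i$ is drawn more than once, $i$ is bad only if $c_i\in E$. Among the other indices at most $2j$ are bad, by Lemma \ref{loo} (i) for the distinct vectors drawn. By symmetry,
\[
\Pb(0\text{ is bad})\le\frac jM+\frac{2j}{24j+1}\le\frac18.
\]
If $\dist(c,E)\le\tau(c)/2$, then given $c_0=c$ the index $0$ is bad with probability at least $1/2$. Thus $\dist(c,E)\le\tau(c)/2$ holds for at most $M/4$ elements of $S$, whichever $E$ we take.

By averaging, some realization of $A$ satisfies $\dist(c,\spn A)\le\tau(c)$ for at least $M/2$ elements of $S$. This realization does not depend on $E$ and has the required property.
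\end{proof}

{\bf Parameters:} Put
\[
B=\Big\lceil\sqrt{\log p/\log\log p}\,\Big\rceil,\qquad\rho=\lceil48\log p\rceil,\qquad h=\frac{\log p}B,\qquad\delta=e^{-400(h+1)}.
\]
For a large universal $C$ we have $\Lambda=\Lambda_p^C\ge112\rho^B/\delta$. Let $j_b=\rho^{b-1}\lfloor M/(24\rho^B)\rfloor$ for $b=1,\ldots,B$. Then
\begin{align}
M/(48\rho^B)\le j_b\le M/24. \label{jb}
\end{align}

{\bf Distributions on the dictionary:} For $A\in D^{24j}$, let $\mathcal G(A)$ be the set of probability distributions on $D$ under which \eqref{beats} has probability at least $1/4$ for every $E$ with $\dim E\le j$. This set is compact and convex.

Given $A_i\in D^{24j_i}$, $i=1,\ldots,b$, let $\mu_b=\mu(A_1,\ldots,A_b)$ be the maximizer of the Shannon entropy $H$ over $\mathcal G(A_1)\cap\ldots\cap\mathcal G(A_b)$, provided this set is non-empty. Let $\mu_0$ be uniform on $D$. Denote by $\mathcal M_b$ the collection of all possible $\mu_{b-1}$. It is deterministic, $\#\mathcal M_1=1$, and for $b\ge2$,
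\begin{align}
\#\mathcal M_b\le p^{24(j_1+\ldots+j_{b-1})}\le p^{48j_{b-1}}\le e^{j_b}. \label{count}
\end{align}

{\bf The event:} Call $(c_1,\ldots,c_j)\in D^j$ {\it quiet} if it has a linearly independent subfamily of size at least $j/8$ whose space $W$ from Lemma \ref{loo} satisfies $|\Pi_W\eps|^2\le\delta j$. Such a space has dimension at least $j/16$. By \eqref{chi}, a fixed sequence is quiet with probability at most $2^j(16e\delta)^{j/32}$. Consider the event that
\begin{align}
\mu^{\otimes j_b}(\text{quiet sequences})<e^{-7j_b(h+1)}\qquad\text{for all }b\le B,\ \mu\in\mathcal M_b. \label{event}
\end{align}
By Markov's inequality, \eqref{count} and \eqref{jb}, it fails with probability at most
\[
\sum_{b=1}^B\Big(2e\cdot e^{7(h+1)}(16e\delta)^{1/32}\Big)^{j_b}\le\sum_{b=1}^Be^{-2j_b}\le e^{-j_1}\le e^{-M/\Lambda}.
\]

{\bf Conclusion:} Assume \eqref{event}. Suppose that $V$ and $r$ are as in the theorem, but
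\begin{align}
\ip rc^2\le\dist(c,V)^2/\Lambda\qquad\text{for all }c\in D. \label{contra}
\end{align}
Let $S\subset D\cap V$ consist of $M$ linearly independent vectors, and choose $A_b\in S^{24j_b}$ by Lemma \ref{stable}. The uniform distribution on $S$ lies in every $\mathcal G(A_b)$, so $\mu_0,\ldots,\mu_B$ are all defined.

The distribution $\mu_{b-1}$ maximizes $H$ on a convex set containing $\mu_b$. The derivative of $H$ at $\mu_{b-1}$ in the direction of $\mu_b$ is therefore non-positive. This is Csisz\'ar's inequality \cite{Csi},
\[
\KL(\mu_b\|\mu_{b-1})\le H(\mu_{b-1})-H(\mu_b).
\]
As in other entropy increment arguments, e.g.\ \cite{RT}, we sum over $b$. The total is at most $\log p$, so there is a $b$ with $\KL(\mu_b\|\mu_{b-1})\le h$. Fix this $b$ and write $j=j_b$.

Draw $c_1,\ldots,c_j$ independently from $\mu_b$, and let $I$ be the set of $i$ with
\[
\dist(c_i,\spn\{c_l:l\ne i\})>\tfrac12\dist(c_i,\spn A_b).
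\]
Since $\mu_b\in\mathcal G(A_b)$, conditioning on the other draws shows that $i\in I$ with probability at least $1/4$. Hence $\#I\ge j/8$ with probability at least $1/7$.

The family $(c_i)_{i\in I}$ is linearly independent. Because $\spn A_b\subset V$, its distances $d_i$ in Lemma \ref{loo} exceed $\dist(c_i,V)/2$. By \eqref{contra}, its space $W$ satisfies $|\Pi_Wr|^2\le8j/\Lambda$. With \eqref{jb},
\[
|\Pi_W\eps|^2\le\frac{16j+2M}\Lambda\le\frac{112\rho^Bj}{\Lambda}\le\delta j.
\]
So the set $\mathcal Q$ of quiet sequences has $\mu_b^{\otimes j}(\mathcal Q)\ge1/7$. The data processing inequality gives
\[
jh\ge\KL(\mu_b^{\otimes j}\|\mu_{b-1}^{\otimes j})\ge\frac17\log\frac1{\mu_{b-1}^{\otimes j}(\mathcal Q)}-\log2.
\]
Since $\mu_{b-1}\in\mathcal M_b$, this contradicts \eqref{event}.\qed

\subsection{Remaining proofs for Section \ref{sec.var}}

{\bf Proof of Theorem \ref{marsvar}:} There are at most $p$ basis functions. Let $\Lambda$ be as in Theorem \ref{gain} and put $\Gamma=10\Lambda\log p$. For a set $G$ of basis functions, let $D_G$ be the set of their children. Apply Theorem \ref{gain} to every pair $(M,D_G)$ with $\Gamma\le M\le p$ and $1\le\#G\le M/\Gamma$. The total failure probability is at most
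\[
\sum_{\Gamma\le M\le p}p^{M/\Gamma}e^{-M/\Lambda}\le p\cdot p^{-9}.
\]
We work on the complementary event, which does not involve $f_0$. Put $\Lambda'=q(2\Gamma)^q\Lambda$. We claim that, for $k\le k_{\max}$,
\begin{align}
k>\Lambda'(1+\ell_k)\quad\Longrightarrow\quad k<k_{\max}\text{ and step }k+1\text{ has gain greater than }1/\Lambda. \label{claim}
\end{align}

Among the first $k$ steps, let $m_i$ be the number that added functions of order $i$, and put $m_0=1$. Choose $i\in\{0,\ldots,q\}$ maximizing $m_i(2\Gamma)^{-i}$. Since $m_1+\ldots+m_q=k$, the maximum is at least $k/(q(2\Gamma)^q)>\Lambda(1+\ell_k)$. Therefore
\[
i\ge1,\qquad m_i\ge2\Gamma m_{i-1},\qquad m_i>\Lambda\ell_k.
\]
Let $G$ consist of the functions of order $i-1$ in $S_k$. Then $1\le\#G\le2m_{i-1}\le m_i/\Gamma$. Every step increases the dimension of the model, so $V=\spn S_k$ contains $m_i$ linearly independent elements of $D_G$. The residual $r=Y-\wf_k$ is orthogonal to $V$, and $|r-\eps|^2=\ell_k\le m_i/\Lambda$.

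Theorem \ref{gain} with $M=m_i$ now provides $c\in D_G$ with $\ip rc^2>\dist(c,V)^2/\Lambda$. In particular $c\notin V$, and adding $c$ alone reduces the residual sum of squares by more than $1/\Lambda$. As $c$ belongs to a pair that is available in step $k+1$, this proves \eqref{claim}. Part (ii) follows.

For (i), put $\ell=\ell_k+\ell_{k'}$. The models are nested, so the gains of steps $k+1,\ldots,k'$ add up to $|\wf_{k'}-\wf_k|^2\le2\ell$. For $k\le l<k'$ we also have $|\wf_l-\wf_k|^2\le2\ell$, and hence $\ell_l\le6\ell$. By \eqref{claim}, at most $2\Lambda\ell$ of these indices $l$ exceed $\Lambda'(1+6\ell)$. Consequently,
\[
k'-k\le1+\Lambda'(1+6\ell)+2\Lambda\ell\le8\Lambda'(1+\ell),
\]
and $8\Lambda'\le\Lambda_p^{Cq}$.\qed

\medskip

{\bf Proof of Lemma \ref{example}:} Write $\R^n$ as an orthogonal sum of a line $E_0$, spanned by a unit vector $z_0$, and planes $E_1,\ldots,E_M$. Let $J$ be the rotation by a right angle in each plane. Let $\Omega_1$ consist of one unit vector in $E_1$. For $j\ge2$, let $\Omega_j$ consist of $n$ equally spaced unit vectors in $E_j$.

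The only {\it state} of level zero is $z_0$. The states of level $j\in\{1,\ldots,M-1\}$ are
\[
z(w,w')=(Jw+w'/n)/\sqrt{1+n^{-2}},\qquad w\in\Omega_j,\ w'\in\Omega_{j+1}.
\]
We say that $z(w',w'')$ follows $z(w,w')$, and that every state of level one follows $z_0$. A chain $z_0,z_1,\ldots$ of states following each other is orthonormal. The dictionary consists of all $z-\eta z'$ with $z'$ following $z$, and of the states of level $M-1$. We take $\theta=Az_0$, choosing first $\eta>0$ small and then $A$ large.

Assume $|\eps|\le\sqrt A$. Suppose that the first $j\le M-1$ steps have selected $z_{i-1}-\eta z_i$, $i=1,\ldots,j$, along a chain. Let $V$ be their span and $Z=\spn\{z_0,\ldots,z_j\}$. The unit normal $u$ of $V$ in $Z$ is proportional to $\sum_i\eta^{j-i}z_i$. For $c\notin V$ put $s(c)=\dist(c,Z)/\dist(c,V)$. The gain of $c$ is
\[
A^2\ip{z_0}u^2\big(1-s(c)^2\big)+O(A^{3/2}),
\]
so for large $A$ the next step selects a minimizer of $s$. The {\it continuations} $z_j-\eta z'$, or $z_j$ itself if $j=M-1$, have $s\le2\eta$.

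For all other $c\notin V$, $s(c)$ stays bounded away from zero as $\eta\to0$. Indeed, write $c=z-\eta z'$ or $c=z$. The claim is clear if $z\notin Z$. A combination of $z_0,\ldots,z_j$ with smallest index $a$ and largest index $b\ge1$ has non-zero components in both $E_a$ and $E_{b+1}$. As $n$ is odd, it follows that the only states in $Z$ are $z_0,\ldots,z_j$. If $z=z_i$ with $i<j$, then modulo $V$ the vector $c$ is a multiple of $v=z_{i+1}-z'\in E_{i+2}\setminus\{0\}$. Hence $s(c)\ge\dist(v,Z)/|v|>0$. There are finitely many configurations, so a continuation is selected if $\eta$ is small.

For $j<M-1$, the continuations have residuals $\ip{z_j}uu-\eta z'$ of equal length. Their inner products with $Y$ are positive for large $A$. So the algorithm selects the state $z'=z(w,w')$ that minimizes $\ip\eps{w'}$. This $w'$ is within angle $\pi/n$ of $-\Pi_{E_{j+2}}\eps$, and therefore $|\ip\eps{Jw'}|\le(\pi/n)|\Pi_{E_{j+2}}\eps|$.

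After $M$ steps the model is $\spn\{z_0,\ldots,z_{M-1}\}$, which contains $\theta$. Thus
\[
|\widehat\theta_M-\theta|^2=\sum_{j<M}\ip\eps{z_j}^2\le|\Pi_{E_0}\eps|^2+2|\Pi_{E_1}\eps|^2+2(\pi^2+1)\frac{|\eps|^2}{n^2}.
\]
The right side has mean at most $5+22/n\le9.4$. The error is always at most $A^2+|\eps|^2$, so the contribution of $\{|\eps|>\sqrt A\}$ vanishes as $A\to\infty$.\qed

\medskip

{\bf Proof of Theorem \ref{addvar}:} Let $x$ be one of the $2d$ variables $x_j$ and $1-x_j$, with knot set $K$. It suffices to bound the size of $T=\{t\in K:(x-t)_+\in S\}$. Put $r=Y-\wf_S$ and $\ell=|r-\eps|^2$. The normal equations give
\begin{align}
\ip r{(x-t)_+}=0,\qquad t\in T. \label{normal}
\end{align}
Let $s_0=\log^2n/n$ and $R=\lceil\Lambda_n\rceil$. For $u\le t<t'$, let $\varphi_{u,t,t'}$ be the hat function with support $[u,t']$ and peak value $t-u$ at $t$. By Chernoff and Gaussian tail bounds, the following hold with probability at least $1-n^{-4}$.
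\begin{itemize}
\item[(a)] Every subinterval of $[0,1]$ of length $s\ge s_0$ contains between $cns$ and $Cns$ design values of $x$, and at most $Cns$ knots.
\item[(b)] $\ip\eps\varphi^2\le16|\varphi|^2\log n$ for the at most $n^3$ functions $\varphi=\varphi_{u,t,t'}$ with $u\in s_0\mathbb Z\cap[0,1]$ and $t,t'\in K$.
\end{itemize}
Assume (a), (b) and $\#T\ge\Lambda_n^{C'}(1+\ell)$ for a large $C'$. We show that this forces an event of negligible probability that does not depend on $S$.

{\it Step 1: choice of a scale.} Sort the gaps between consecutive points of $T$ by length into the classes $(0,s_0]$ and $(2^{l-1}s_0,2^ls_0]$, $l\ge1$. At most $2\log n$ classes occur. Take a class with the most gaps. Let $s$ be its upper length limit and $T_0$ the set of left endpoints of its gaps.

Let $N_i$ be the largest size of a subset of $T_0$ with mutual distances at least $R^{3+i}s$. An interval of length $2R^3s$ contains at most $CR^3\log^2n$ points of $T_0$, where we use (a) if $s=s_0$. Hence $N_0\ge c\,\#T/(R^3\log^3n)$. For $i_1=\lceil\log n/\log R\rceil$ we have $N_{i_1}=1$ and $(\log n)^{i_1}\le\Lambda_n^2$. If $C'$ is large, there is thus a first $i<i_1$ with $N_i\ge N_{i+1}\log n$, and
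\begin{align}
m:=N_i\ge N_0/\Lambda_n^2\ge R^9(1+\ell). \label{mlarge}
\end{align}

Put $a=R^is$, which is a multiple of $s_0$. Choose $t_1<\ldots<t_m$ in $T_0$ with gaps at least $R^3a$, and round each $t_l$ down to a point $u_l\in a\mathbb Z$. The sequence $(u_l)$ has gaps at least $R^3a/2$. By the maximality of $N_{i+1}$, all $u_l$ lie within $(R^4+1)a$ of a set of at most $m/\log n$ points of $a\mathbb Z\cap[0,1]$.

There are at most $n^{m/\log n}=e^m$ such sets of centers. Each leaves at most $R^4m$ grid points from which to choose the $u_l$. For given $a$ and $m$, the sequence $(u_l)$ therefore belongs to a fixed family of size at most $(e^2R^4)^m$.

{\it Step 2: a subspace with little noise.} Let $W$ be the space of continuous functions of $x$ that are linear between consecutive $u_l$ and vanish outside $(u_1,u_m)$. Let $g\in W$. On a quarter of each interval $[u_l,u_{l+1}]$, the modulus of $g$ is at least half of its maximum over that interval. By (a),
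\[
|g|^2\ge cnR^3a\sum_lg(u_l)^2.
\]
In particular, $W$ has dimension $m-2$ as a subspace of $\R^n$. Write $g=\sum_l\alpha_l(x-u_l)_+$. The $\alpha_l$ are the jumps of the slope, so
\begin{align}
\sum_l\alpha_l^2\le\frac C{(R^3a)^2}\sum_lg(u_l)^2\le\frac{C|g|^2}{nR^9a^3}. \label{alpha}
\end{align}

Let $t_l'$ be the successor of $t_l$ in $T$, so that $t_l'-t_l\le s\le a$, and put $\varphi_l=\varphi_{u_l,t_l,t_l'}$. The function $(x-u_l)_+-\varphi_l$ is a linear combination of $(x-t_l)_+$ and $(x-t_l')_+$. By \eqref{normal}, $\ip rg=\sum_l\alpha_l\ip r{\varphi_l}$. The $\varphi_l$ have disjoint supports, and $|\varphi_l|^2\le Cna^3$ by (a). Splitting $r=\eps+(r-\eps)$ and using (b),
\[
\sum_l\ip r{\varphi_l}^2\le Cna^3(m\log n+\ell).
\]
Together with \eqref{alpha}, this gives $|\Pi_Wr|^2\le CR^{-9}(m\log n+\ell)$. By \eqref{mlarge},
\begin{align}
|\Pi_W\eps|^2\le2|\Pi_Wr|^2+2\ell\le CR^{-9}m\log n. \label{small}
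\end{align}

{\it Step 3: union bound.} Condition on a design satisfying (a). There are at most $n$ possible values of $a$. By \eqref{chi}, the probability that \eqref{small} holds for some sequence from the families in Step 1 is at most
\[
n\sum_{m\ge R^9}(e^2R^4)^m\big(CR^{-9}\log n\big)^{(m-2)/2}\le n\sum_{m\ge R^9}e^{-m}\le n^{-4}
\]
for large $n$, because $R$ grows faster than every power of $\log n$.\qed

\subsection{Proofs for Section \ref{sec.risk}}

{\bf Proof of Theorem \ref{compare}:} With probability at least $1-Cn^{-2}$, the conclusions of Lemma \ref{oracle} and of Theorems \ref{marsvar} and \ref{addvar} hold, and distinct points of each $K_j\cup\{0,1\}$ are at least $n^{-4}$ apart. We first show that, on this event, every non-empty $S$ satisfies
\begin{align}
\Ls(\net)\le C\Big(\Ls(\wf_S)+\frac{\#S\,\log^3n}n+\Delta_n\Big). \label{transfer}
\end{align}
Since $\Ls(\net)\le8F^2$, we may assume that $\Ls(\wf_S)\le1$ and $m:=3^d\,\#S\le n$. Then $\int\wf_S^{\,2}\,d\mathbf x\le C$. The function $\wf_S$ is multilinear on the cells of the knot grid, which have volume at least $n^{-4d}$. Hence $\|\wf_S\|_\infty\le Cn^{2d}$.

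On $[0,1]$ we have $(t-x)_+=(x-t)_+-(x-0)_++t$. So $\wf_S$ is a combination of at most $m$ distinct products of factors $(x_j-t)_+$ with $t\in K_j\cup\{0\}$ and $t<1$. In one variable, the coefficients of such an expansion are the value at zero, the initial slope and the jumps of the slope. Each is at most $4n^4$ times the sup-norm. Applying this in every variable bounds all coefficients by $Cn^{6d}\le n^{7d}$.

Clipping does not increase the distance to $f_0$. By Lemma \ref{netfacts}, some $f\in\Nm$ thus satisfies $\|f-f_0\|_n\le\|\wf_S-f_0\|_n+1/n$. Lemma \ref{oracle} now gives \eqref{transfer}.

Part (ii) follows from \eqref{transfer} and Theorem \ref{addvar}. For (i), put $k'=\lceil(1+\eta)k\rceil$ and note that $\#S_k\le1+2\min(k,k_{\max})$. Use Theorem \ref{marsvar} (i) if $k'\le k_{\max}$, and Theorem \ref{marsvar} (ii) otherwise. In both cases,
\begin{align}
\#S_k\le\eta^{-1}\Lambda_n^C\big(1+n\Ls(\wf_k)+n\Ls(\wf_{k'})\big). \label{size}
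\end{align}
Insert this in \eqref{transfer}.\qed

\medskip

{\bf Proof of Corollary \ref{pred}:} Let $\mathcal S$ be the span of all basis functions. In $L^2([0,1]^d)$ it is the orthogonal sum, over sets of at most $q$ variables, of the tensor products of the mean-zero linear splines in these variables. Each component is multilinear on cells of volume at least $N^{-q}$. Therefore $\|g\|_\infty^2\le CN^q\|g\|_P^2$ for all $g\in\mathcal S$.

By Theorem 1 in \cite{CDL}, this bound implies that $\|g\|_n^2\le\frac32\|g\|_P^2$ holds for all $g\in\mathcal S$ on an event $\Omega$ of probability at least $1-2\dim(\mathcal S)\exp(-cn/N^q)\ge1-n^{-2}$. The event $\Omega$ depends only on the design.

Let $g^*$ be the $\|\cdot\|_P$-projection of $f_0$ on $\mathcal S$. For any estimator $\wf$ with values in $\mathcal S$, we have on $\Omega$
\[
\|\wf-f_0\|_n^2\le3\|\wf-f_0\|_P^2+2\|g^*-f_0\|_n^2.
\]
Also $\E\|g^*-f_0\|_n^2=\|g^*-f_0\|_P^2\le R(\wf,f_0)$. Hence $\E[\Ls(\wf)\mathbf 1_\Omega]\le6R(\wf,f_0)$.

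If $\wf$ is a least-squares fit whose model contains the constant, then $\Ls(\wf)\ge(\sum_i\eps_i/n)^2$, and so $1/n\le12R(\wf,f_0)$. Now take expectations in Theorem \ref{compare} over the intersection of its event with $\Omega$. The complement contributes at most $CF^2n^{-2}$.\qed

\medskip

{\bf Proof of Theorem \ref{neuron}:} We work on the event from the proof of Theorem \ref{compare}. Generating the shift $d/2$ from $d$ constant units shows that $f_0\in\mathcal N_1$. The bound for $\net$ follows from Lemma \ref{oracle}.

The distributional derivative $\partial_1^2\cdots\partial_d^2$ of $\psi(\mathbf u)=(u_1+\ldots+u_d-1)_+$ does not vanish on $(0,1)^d$. Products of univariate test functions span a dense subspace of the test functions. So there are $\chi_j\in C_c^\infty(0,1)$ such that $w(\mathbf u)=\prod_j\chi_j''(u_j)$ satisfies $\int w\psi\ne0$. The function $w$ is orthogonal to every function that is affine in one of the variables.

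For an even integer $L$, consider the cubes $Q_{\mathbf z}=(\mathbf z+(0,1)^d)/L$ with $\mathbf z\in\{0,\ldots,L-1\}^d$ and $\sum_jz_j=dL/2-1$. There are at least $(L/(2d))^{d-1}$ of them, and on each, $f_0((\mathbf z+\mathbf u)/L)=\psi(\mathbf u)/L$.

Call $Q_{\mathbf z}$ free if it does not contain the knot vector of any function of order $d$ in $S_k$. On a free cube, every element of $S_k$ is affine in some variable. Testing against $w$ and using the Cauchy-Schwarz inequality gives $\int_{Q_{\mathbf z}}(\wf_k-f_0)^2\ge cL^{-d-2}$. If at least half of the cubes are free, it follows that
\begin{align}
\Ls(\wf_k)\ge cL^{-3}. \label{bias}
\end{align}

Each knot vector lies in at most one cube, so \eqref{bias} holds for some $L\le C(\#S_k)^{1/(d-1)}$. With $y=\Ls(\wf_k)+\Ls(\wf_{2k})$, inequality \eqref{size} yields $y\ge\Lambda_n^{-C}(1+ny)^{-3/(d-1)}$. This implies the first lower bound.

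For the second, let $m$ be the number of functions of order one in $S_k$. Every function of order $d$ in $S_k$ has one of them as a factor. Its knot vector thus lies on one of $m$ hyperplanes $\{x_j=t\}$, and each of these meets at most $L^{d-2}$ of the cubes. So \eqref{bias} also holds for some $L\le C(1+m)$. Theorem \ref{addvar} gives $\Ls(\wf_k)\ge\Lambda_n^{-C}(1+n\Ls(\wf_k))^{-3}$, and the second lower bound follows.\qed

\end{document}
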